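# Stochastic Steiner Trees in Polynomial Space and Time $\mathcal O^*(3.12^{t^*})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rooted two-stage stochastic Steiner tree problem (SSTP), a tree containing the root is bought first. It is extended to a set of terminals once one of several explicitly listed scenarios has occurred. Kurz, Mutzel, and Zey solve SSTP in time $\mathcal O^*(3^{t^*})$ and exponential space, where $t^*$ is the total number of terminals of all scenarios. We give a deterministic algorithm that needs only polynomial space and time $\mathcal O^*(3.12^{t^*})$, for arbitrary nonnegative rational costs. The result carries over to the directed and the prize-collecting variant. It is new even for the ordinary weighted Steiner tree problem and for weighted set cover, where the best previous polynomial-space algorithm is randomized and has base about $3.9994$.

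## 1 Introduction

The Steiner tree problem (STP) asks for a cheapest way to connect $t$ terminals in a weighted graph with $n$ nodes. The dynamic program of Dreyfus and Wagner [5] solves it in time $\mathcal O^*(3^t)$, where $\mathcal O^*$ hides factors polynomial in the input length. Fuchs et al. [8] lowered the base to $2+\delta$ for every fixed $\delta>0$, and Björklund et al. [1] reached base 2 for small integer weights. All these algorithms keep tables of exponential size.

In polynomial space, base 2 is known only at the price of a pseudo-polynomial dependence on the weights [14,16]. For weights encoded in binary, Fomin et al. [6] obtained time $4^t n^{\mathcal O(\log^2 t)}$. Fomin et al. [7] later gave single-exponential algorithms with bases $7.97$, $6.751$, and $4+\delta$ for every fixed $\delta>0$. Base 4 results from halving the terminal set recursively, in the manner of Gurevich and Shelah [10]. Meng and Tupker [15] recently went below it with a randomized algorithm for undirected STP and weighted set cover. Its running time of $\mathcal O^*(4^{9600t/9601})$, which has base about $3.9994$, is to our knowledge the best bound so far. The recent subexponential algorithms concern the number of nodes [11] or set cover with small sets [4,12], and do not improve this bound.

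The two-stage stochastic Steiner tree problem (SSTP) models network design with unknown demands. Some edges are bought now, and the rest are bought after a random scenario has revealed the terminals and the new edge costs. Approximation algorithms and exact ILP-based methods can be found, e.g., in [9] and [2]. Kurz, Mutzel, and Zey [13] consider the rooted model, in which the first-stage edges must be connected to a root. They reduce it to the directed Steiner tree problem (DSTP) and obtain time $\mathcal O(3^{t^*}(K|V|)^3)$ for $K$ scenarios with $t^*$ terminals in total. Their algorithm stores a value for every subset of these terminals.

We show that rooted SSTP can be solved deterministically in **polynomial space and time $\mathcal O^*(3.12^{t^*})$**, for arbitrary nonnegative rational costs. The same base holds for DSTP, STP, and weighted set cover. Compared with [15], this lowers the base from $3.9994$ to $3.12$, removes the randomization, and covers directed graphs. Compared with [13], the gain is in space only: our base is slightly larger than 3, and our polynomials have very large constant degree.

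Several ingredients come from earlier work.

- The reduction from SSTP to DSTP is that of [13].
- Cutting an optimal tree and guessing the nodes where the pieces meet goes back to [8].
- Meng and Tupker [15] reduce STP to a partition problem with constantly many parts. They use that every restriction of a canonical optimum is canonical, and they predict its parts from a known prefix whose choice is governed by a concave function.
- Chen, Mao, and Zhang [4] and Koana, Kumabe, and Nederlof [12] confine an optimal cover by small sets to short lists, called containers. Our construction of lists is a container argument of this kind; see also Campos and Samotij [3].

Our contribution is to make such lists pay off in polynomial space. We use parts of logarithmic size, so that the lists can be stored and reused. We compute the lists from canonical solutions on a constant fraction of the terminals, at little more than the cost of enumerating these solutions once. Finally, we bound the cost of searching the lists by summing over all splits of the terminals, instead of bounding the cost of each split.

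## 2 Definitions

Costs, profits, and probabilities are nonnegative rationals encoded in binary. Logarithms have base 2, and $H$ is the binary entropy function. Recall that $\binom uj\le 2^{H(\alpha)u}$ for $j\le\alpha u$ and $\alpha\le 1/2$.

An instance of DSTP consists of a directed, weighted graph with $n$ nodes, a root $\rho$, and a set $R$ of $t$ terminals other than $\rho$. For a node $v$ and a node set $Q$, let $\operatorname{st}(v,Q)$ be the minimum cost of an arc set in which all of $Q$ is reachable from $v$, or $\infty$ if there is none. We ask for an arc set attaining $\operatorname{st}(\rho,R)$. The Dreyfus–Wagner algorithm computes $\operatorname{st}(v,Q)$ and a corresponding arc set in time and space $\mathcal O^*(3^{|Q|})$ [5,13].

An instance of SSTP consists of an undirected graph $G=(V,E)$ with first-stage costs $c^0$, a root $r$, and scenarios $(T^k,c^k,p^k)$ for $1\le k\le K$. Each scenario has a terminal set, edge costs, and a probability. Edge sets $(F^0,\dots,F^K)$ are feasible if

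- $F^0$ is empty or forms a connected subgraph containing $r$, and
- $F^0\cup F^k$ connects every node of $T^k$ to $r$, for $1\le k\le K$.

We minimize $c^0(F^0)+\sum_{k=1}^K p^kc^k(F^k)$. The parameter is $t^*=\sum_{k=1}^K|T^k|$.

An instance $(I,U)$ of the *allocation problem* consists of an ordered set $I$ of $h$ *slots*, an ordered ground set $U$ of size $u=hs$, and costs. A *block* is a pair $(i,A)$ with $i\in I$, $A\subseteq U$, and $|A|=s$. It has a finite cost $f_i(A)$, given by an oracle. A *packing* $P$ is a set of blocks with distinct slots and pairwise disjoint sets. We write $I(P)$ for its slots, $U(P)$ for the union of its sets, and $f(P)$ for its total cost. An *allocation* is a packing with $h$ blocks, and we ask for a cheapest one.

For this problem, an oracle call, an addition or comparison of costs, and an elementary operation each count as one step. A cost value occupies one unit of space. Every cost value we store is a sum of at most $h$ oracle answers.

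## 3 Solving the Allocation Problem

We describe a recursive algorithm $\mathrm{Solve}(I,U)$. It tries certain packings $S$ as parts of the solution. For each of them, it computes a short list of candidate sets for every remaining slot and then searches these lists.

### 3.1 Canonical Packings

For packings with the same slots, write $P\prec Q$ if $f(P)<f(Q)$, or if the costs are equal and $P$ has the lexicographically smaller set in the first slot where they differ. This is a linear order. A packing $P$ is *canonical* if it is the least packing with slots $I(P)$ and union $U(P)$. The algorithm will return the canonical allocation. Hence we can test whether $P$ is canonical by calling $\mathrm{Solve}(I(P),U(P))$.

Suppose that a subset $P'$ of a packing $P$ is not canonical. Then some $Q'\prec P'$ has the same slots and the same union as $P'$. Replacing $P'$ by $Q'$ in $P$ either lowers the cost, or keeps the cost and improves the first slot that changes. So $P$ is not canonical either. We record this restriction property, cf. [4,15].

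**Lemma 1.** *Every subset of a canonical packing is canonical. A canonical packing is determined by its slots and its union.*

### 3.2 Searching Short Lists

Suppose that every slot $i$ comes with a list $L_i$ of at most $2^{\lambda s}$ sets of size $s$, where $1\le\lambda\le4$. Define

$$B(\lambda)=\tfrac12\left(\lambda-\log(1-2^{-\lambda})\right).$$

The procedure $\mathrm{Search}$ divides the slots into two groups $I_1,I_2$ whose sizes differ by at most one. Put $u_a=|I_a|s$ for $a=1,2$. The procedure enumerates all partitions $(U_1,U_2)$ of $U$ with $|U_a|=u_a$.

For each partition, it treats the two sides separately by backtracking. On side $a$, it fills the slots of $I_a$ in order, using only listed sets that lie in $U_a$ and avoid the sets already chosen. It keeps the least packing that fills all of $I_a$. If both sides succeed, their packings form an allocation. The least allocation found is returned.

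If all sets of the canonical allocation are in their lists, this allocation is returned. Indeed, its two halves are canonical by Lemma 1, so they are kept when the corresponding partition is considered.

To bound the running time, we count the pairs $(U_a,P)$ such that the backtracking in $U_a$ visits the packing $P$. There are at most $2^{\lambda js}$ choices of $P$ with $j$ blocks. Each lies in $\binom{u-js}{u_a-js}$ sets $U_a$. The inequality $\binom ab p^b(1-p)^{a-b}\le1$ with $p=2^{-\lambda}$ yields

$$2^{\lambda js}\binom{u-js}{u_a-js}\le 2^{\lambda u_a}(1-2^{-\lambda})^{-(u-u_a)}\le 2^{B(\lambda)(u+s)}.$$

The second inequality holds because $u_a$ and $u-u_a$ are both at most $(u+s)/2$. There are at most $h+1$ values of $j$, each visit scans at most one list, and $B(\lambda)\le 5/2$. This proves the following lemma.

**Lemma 2.** *For lists of size at most $2^{\lambda s}$ with $1\le\lambda\le4$, Search takes $2^{B(\lambda)u}(2^su)^{\mathcal O(1)}$ steps and needs space $u^{\mathcal O(1)}$ besides the lists. It returns an allocation or nothing. If all sets of the canonical allocation are in their lists, it returns that allocation.*

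### 3.3 A Threshold Function

Fixing more blocks gives shorter lists, but also more packings to try. We balance the two effects with

$$\alpha=0.405,\qquad \varphi(y)=3.1\,y-1.715\,y^2\quad(0\le y\le\alpha).$$

When a fraction $y$ of the slots is fixed, we will try about $2^{\varphi(y)u}$ packings and obtain lists of size at most $2^{\varphi'(y)s}$. We therefore need an upper bound on

$$\Gamma(y)=\varphi(y)+(1-y)B(\varphi'(y)).$$

Put $\kappa=3.43$ and $\lambda=\varphi'(y)=3.1-\kappa y$, so that $1.71085\le\lambda\le3.1$. With $w=1/(2^\lambda-1)$, we have $B'(\lambda)=(1-w)/2$ and $B''(\lambda)=\frac{\ln2}2w(1+w)$. Hence

$$\begin{aligned}\Gamma''(y)&=\kappa\bigl(2B'(\lambda)-1+\kappa(1-y)B''(\lambda)\bigr)\\&=\kappa w(1+w)\left[\tfrac{\kappa\ln2}2(1-y)+2^{-\lambda}-1\right].\end{aligned}$$

The derivative of the bracket with respect to $y$ is $\kappa\ln 2\,(2^{-\lambda}-\frac12)<0$. At $y=\alpha$, the bracket exceeds $0.707+0.305-1>0$. Thus $\Gamma$ is convex on $[0,\alpha]$ and attains its maximum at an endpoint. Direct evaluation gives

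$$\Gamma(0)=1.63945\ldots,\qquad \Gamma(\alpha)=1.63963\ldots,$$
$$H(\alpha)=0.97380\ldots,\qquad\varphi(\alpha)=0.97419\ldots$$

We collect the properties that we need.

**Lemma 3.** *On $[0,\alpha]$, the function $\varphi$ is concave, $1<\varphi'\le3.1$, and $\Gamma<1.6397$. Further, $H(\alpha)<0.9739$ and $\varphi(\alpha)>0.9741$.*

### 3.4 Finding Short Lists

Let $\gamma\ge21000$ be an integer constant, to be fixed in Section 3.5, and assume $s\ge\gamma$. If $h\le\gamma$, Solve enumerates all allocations. There are at most $\gamma^{\gamma s}$ of them, so this takes at most $M=2^{\mathcal O(s)}$ steps and space $u^{\mathcal O(1)}$.

Now let $h>\gamma$ and $m=\lfloor\alpha h\rfloor$. Let $\mathcal C$ be the family of canonical packings with at most $m$ blocks. For a set $S$ of blocks, let $Z(S)$ be the number of members of $\mathcal C$ that contain $S$. By Lemma 1, $Z(S)>0$ if and only if $S\in\mathcal C$. Counting slot sets and unions gives

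$$|\mathcal C|\le2^h\,2^{H(\alpha)u}.\tag{1}$$

Every member of $\mathcal C$ has at most $2^h$ subsets, and it has at most one block in any slot $i$. Therefore,

$$\sum_{S\in\mathcal C}Z(S)\le2^h|\mathcal C|\qquad\text{and}\qquad\sum_AZ(S\cup\{(i,A)\})\le Z(S).\tag{2}$$

For $0\le j\le m$, define

$$\theta_j=2^{(\varphi(m/h)-\varphi(j/h))u},\qquad\lambda_j=\varphi'(j/h).$$

Then $\theta_m=1$, and the concavity of $\varphi$ implies

$$\theta_j/\theta_{j+1}\le2^{\lambda_js}\qquad(0\le j<m).\tag{3}$$

We have $\log\theta_0\ge(\varphi(\alpha)-3.1/h)u$, whereas (1) gives $\log|\mathcal C|\le(H(\alpha)+1/s)u$. Since $3.1/h+1/s\le4.1/\gamma<0.0002$, Lemma 3 yields

$$Z(\emptyset)=|\mathcal C|<\theta_0.\tag{4}$$

We call a packing $S\in\mathcal C$ with $j$ blocks *critical* if $j<m$ and $\theta_{j+1}\le Z(S)<\theta_j$. Solve goes through all $S\in\mathcal C$ and does the following, with $j=|S|$.

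1. Compute $Z(S)$. If $S$ is not critical, continue with the next packing.
2. For every slot $i\notin I(S)$, compute and store
$$L_i=\{A: Z(S\cup\{(i,A)\})\ge\theta_{j+1}\}.$$
3. Run Search with these lists on $(I\setminus I(S),\,U\setminus U(S))$. If it returns $P$, then $S\cup P$ is a candidate. Discard the lists.

Solve keeps the least candidate and finally returns it.

The listed sets avoid $U(S)$, because their counts are positive. So every candidate is an allocation. By (2) and (3), the lists satisfy

$$|L_i|\le Z(S)/\theta_{j+1}<2^{\lambda_js}.\tag{5}$$

We have to show that the canonical allocation $X$ is a candidate. Choose an inclusion-maximal $S\subseteq X$ subject to $|S|\le m$ and $Z(S)<\theta_{|S|}$. Such a set exists by (4), and it belongs to $\mathcal C$ by Lemma 1. Since $Z(S)\ge1=\theta_m$, its size $j$ is less than $m$. By maximality, every block $b\in X\setminus S$ satisfies

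$$Z(S)\ge Z(S\cup\{b\})\ge\theta_{j+1}.$$

As $X\setminus S$ is nonempty, $S$ is critical. Moreover, all sets of $X\setminus S$ are in their lists. By Lemma 1, $X\setminus S$ is the canonical allocation of the remaining instance, so Search returns it by Lemma 2. This establishes correctness.

**Lemma 4.** *For $s\ge\gamma$, Solve returns the canonical allocation.*

### 3.5 Time and Space

The family $\mathcal C$ is too large to store, so we recompute its members whenever we need them. Let $N=h\binom us$ be the number of blocks.

Given $S\in\mathcal C$, we enumerate its supersets in $\mathcal C$ by a depth-first traversal starting at $S$. At a packing $P$ with $|P|<m$, we try every block $b$ such that $P\cup\{b\}$ is a packing and the slot of $b$ comes after all slots of $P\setminus S$. A recursive call with at most $m$ slots decides whether $P\cup\{b\}$ is canonical. If it is, we descend. By Lemma 1, every superset of $S$ in $\mathcal C$ is reached, and the order on the slots ensures that it is reached once. Thus we obtain $Z(S)$ after trying at most $N\cdot Z(S)$ blocks.

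The traversal from $\emptyset$ provides the outer loop of Solve. Step 1 needs one further traversal. In Step 2, we test for each block $b$ whether $S\cup\{b\}\in\mathcal C$ and, if so, start a traversal there. Steps 1 and 2 together try at most $3N^2Z(S)$ blocks. By (1) and (2), the total number of tries is at most

$$N|\mathcal C|+3N^2\sum_{S\in\mathcal C}Z(S)\le4N^2\,4^h\,2^{0.9739u}.\tag{6}$$

Each try costs $u^{\mathcal O(1)}$ steps and at most one recursive call. Comparisons with the thresholds can be made exactly in $u^{\mathcal O(1)}$ steps, because $\theta_j^{200h}$ is an integer power of two.

Next, we bound the cost of Step 3. By (2), (3), and (4), the number of critical packings with $j$ blocks is at most

$$\frac{2^h|\mathcal C|}{\theta_{j+1}}\le2^h\,\frac{\theta_0}{\theta_j}\,\frac{\theta_j}{\theta_{j+1}}\le2^{h+4s}\,2^{\varphi(j/h)u}.$$

Each of them leaves a ground set of size $(1-j/h)u$. By (5) and Lemma 2, their searches take $2^{\Gamma(j/h)u}(2^{h+s})^{\mathcal O(1)}$ steps in total. Here we used $u\le2^{h+s}$.

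We now show by induction on $h$ that Solve takes at most $M\cdot2^{1.64hs}$ steps. This is clear for $h\le\gamma$. For $h>\gamma$, each recursive call takes at most $M\cdot 2^{1.64\alpha u}=M\cdot2^{0.6642u}$ steps. By (6) and Lemma 3, the total is at most

$$\nu\left(M\cdot2^{(0.9739+0.6642)u}+2^{1.6397u}\right)\le2\nu M\cdot2^{1.6397u},\tag{7}$$

where $\nu=(2^{h+s}N)^{\mathcal O(1)}$ and the exponent does not depend on $\gamma$. Since $N\le h(eh)^s$ and $h,s\ge\gamma$,

$$\log(2^{h+s}N)\le2h+s+s\log(eh)\le\frac{3+\log(e\gamma)}{\gamma}\,u.$$

We fix $\gamma$ so large that $2\nu\le2^{0.0003u}$ for all $h,s\ge\gamma$. Then (7) is at most $M\cdot2^{1.64u}$, which completes the induction.

An active call stores two traversal stacks, counters of $\mathcal O(u)$ bits, its best candidate, the workspace of Search, and at most $h$ lists. By (5), each list has at most $2^{3.1s}$ entries. The recursion depth is at most $h$. Altogether, we have the following result.

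**Theorem 1.** *There is a constant $\gamma$ such that the allocation problem with block size $s\ge\gamma$ can be solved deterministically in $2^{1.64u+\mathcal O(s)}$ steps and space $2^{3.1s}u^{\mathcal O(1)}$.*

## 4 Solving SSTP

### 4.1 From DSTP to Allocations

Consider a DSTP instance with $t\ge1$ in which all terminals are reachable from $\rho$. The other cases are trivial. Put

$$q=\gamma\lceil\log n\rceil,\qquad s=(\gamma+2)q,\qquad h=\lceil t/(\gamma q)\rceil.$$

Note that $2^{\mathcal O(s)}=n^{\mathcal O(1)}$. Let $U$ consist of the terminals and $hs-t$ dummy elements.

We first cut a solution into pieces. Let $F$ be an arborescence rooted in $\rho$, and let $D$ be a set of marked nodes of $F$. We claim that there are pairs $(v_1,Q_1),\dots,(v_\ell,Q_\ell)$ with $\ell\le|D|/q+1$ such that

- $v_1=\rho$, and every $v_j$ with $j>1$ lies in some $Q_{j'}$ with $j'<j$;
- the sets $Q_j$ cover $D$ and have at most $2q$ nodes each;
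- $\sum_j\operatorname{st}(v_j,Q_j)$ is at most the cost of $F$.

We use induction on $|D|$. If $|D|\le2q$, the pair $(\rho,D)$ suffices. Otherwise, let $v$ be a deepest node whose subtree contains more than $q$ marked nodes. Starting from $v$ alone, add the subtrees of its children one at a time until more than $q$ marked nodes have been collected. Each addition contributes at most $q$, so the collected set $Q$ satisfies $q<|Q|\le2q$. Delete the added subtrees and their arcs from $v$, and replace $D$ by $(D\setminus Q)\cup\{v\}$. This decreases $|D|$ by at least $q$, and the deleted arcs cost at least $\operatorname{st}(v,Q)$. Appending $(v,Q)$ to the pairs given by induction proves the claim.

The algorithm guesses how the pieces fit together. A *skeleton* consists of

- nodes $v_1=\rho,v_2,\dots,v_\ell$, where $\ell\le t/q+1$;
- a parent index $\pi(j)<j$ for every $j>1$, such that each set $\Pi_j=\{v_{j'}:\pi(j')=j\}$ has at most $2q$ nodes;
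- a slot $\sigma(j)\in\{1,\dots,h\}$ for every $j$.

Since $\ell,h\le n$, there are at most $n\cdot n^{3(t/q+1)}\le n^42^{3t/\gamma}$ choices, and we can enumerate them in polynomial space.

Each skeleton defines an allocation instance on $U$. Let $\Omega$ exceed the total cost of all arcs. Let $f_i(A)$ be the minimum of

$$\sum_{j:\,\sigma(j)=i}\operatorname{st}(v_j,\Pi_j\cup A_j)$$

over all partitions of $A\cap R$ into possibly empty sets $A_j$ with $\sigma(j)=i$. If there is no such partition, or if the minimum exceeds $\Omega$, we put $f_i(A)=\Omega$.

Each value of $\operatorname{st}$ in this sum concerns at most $s+2q=\mathcal O(\log n)$ nodes. The minimum is found by dynamic programming over the indices $j$ and the subsets of $A$. Hence an oracle call takes polynomial time and space.

An allocation of cost less than $\Omega$ yields a DSTP solution of at most the same cost: take the union of the arc sets behind its blocks. In this union, every $v_j$ is reachable from $\rho$ by induction on $j$, and every terminal is reachable from some $v_j$.

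Conversely, apply the claim to an optimal arborescence with $D=R$. Choose $\pi(j)<j$ with $v_j\in Q_{\pi(j)}$, so that $\Pi_j\subseteq Q_j$ for all $j$. Partition $R$ into sets $R_j\subseteq Q_j$. Assign the indices $j$ to slots in order, opening a new slot whenever the current one would receive more than $s$ terminals. Every slot that is closed has more than $s-2q=\gamma q$ terminals, so $h$ slots suffice. Fill all $h$ slots up to size $s$ with dummies. For this skeleton, the resulting allocation costs at most $\sum_j\operatorname{st}(v_j,Q_j)\le\operatorname{st}(\rho,R)<\Omega$.

Thus we solve DSTP by applying Theorem 1 to every skeleton and keeping the cheapest result. The space is polynomial because $s=\mathcal O(\log n)$. Since $u=hs\le(1+2/\gamma)t+s$, the running time is

$$\mathcal O^*\!\left(2^{3t/\gamma}\cdot2^{1.64(1+2/\gamma)t}\right)=\mathcal O^*\!\left(2^{(1.64+6.28/\gamma)t}\right).$$

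Finally, $1.64+6.28/\gamma<1.641<\log3.12$. We obtain the next theorem.

**Theorem 2.** *DSTP with $t$ terminals and nonnegative rational costs can be solved deterministically in time $\mathcal O^*(3.12^t)$ and polynomial space.*

### 4.2 From SSTP to DSTP

We recall the reduction of Kurz, Mutzel, and Zey [13] and include its short proof. Take copies $0,\dots,K$ of $G$, and write $v^k$ for the node $v$ in copy $k$. Replace every edge $e$ by two opposite arcs. They cost $c^0(e)$ in copy 0 and $p^kc^k(e)$ in copy $k\ge1$. Add transition arcs $(v^0,v^k)$ of cost zero for all $v\in V$ and $k\ge1$. The root is $r^0$, and the terminals are the nodes $v^k$ with $v\in T^k$.

Consider a feasible SSTP solution, and let $V_0$ consist of $r$ and the endpoints of the edges in $F^0$. In copy 0, orient a spanning tree of $(V_0,F^0)$ away from $r$. A path from $r$ to a terminal in $F^0\cup F^k$ uses only edges of $F^k$ after its last node in $V_0$. So a search forest grown from $V_0$ in $(V,F^k)$ reaches all of $T^k$. Orient this forest away from $V_0$ in copy $k$, and add the transition arcs at $V_0$. The result is a DSTP solution of no larger cost.

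In the other direction, prune a DSTP solution to an arborescence rooted in $r^0$, and let $F^k$ be the set of edges used in copy $k$. No arc returns to copy 0, so $F^0$ is empty or a tree containing $r$. The path to a terminal $v^k$ uses only copies 0 and $k$, so $F^0\cup F^k$ connects $v$ to $r$. Again, the cost does not increase.

The DSTP instance has polynomial size and $t^*$ terminals. Theorem 2 therefore gives our main result.

**Theorem 3.** *Rooted SSTP with explicitly listed scenarios and nonnegative rational costs can be solved deterministically in time $\mathcal O^*(3.12^{t^*})$ and polynomial space, where $t^*=\sum_k|T^k|$.*

The definition in [13] can also be read as not requiring a scenario with $r\notin T^k$ to reach $r$ when $F^0$ is empty. The theorem holds under this reading as well. The case $F^0=\emptyset$ then consists of $K$ independent STP instances, which we solve as in Section 5.4, and we return the better of the two solutions.

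## 5 Extensions

### 5.1 Directed SSTP

In the directed variant, every endpoint of an arc in $F^0$ must be reachable from $r$ within $F^0$, and every node of $T^k$ must be reachable from $r$ within $F^0\cup F^k$. We copy each arc with its given direction. Both parts of the argument in Section 4.2 apply with directed paths, so the bounds of Theorem 3 hold.

### 5.2 Prize-Collecting SSTP

Here $T^k$ is the set of nodes with positive profit $g^k(v)$. A solution connects a subset of each $T^k$ to $r$, and minimizes the expected cost minus the expected profit of these subsets.

For each $v\in T^k$, we use a new node $\hat v^k$ as the terminal instead of $v^k$. It is entered by an arc of cost zero from $v^k$ and by an arc of cost $p^kg^k(v)$ from $r^0$. It has no outgoing arcs. A DSTP solution thus either reaches $v^k$ or pays for the lost profit. By Section 4.2, the DSTP optimum equals the prize-collecting optimum plus the constant $\sum_k\sum_{v\in T^k}p^kg^k(v)$. There are still $t^*$ terminals, so the bounds of Theorem 3 hold, also in the directed case.

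### 5.3 SSTP without a Prescribed Root

If the root may be chosen from a set of candidates, we run the algorithm once for each of them. The first stage must still be connected. The running time grows by a factor of at most $|V|$, and the space is reused.

### 5.4 Steiner Tree and Set Cover

An undirected STP instance becomes a DSTP instance if we replace each edge by two opposite arcs and choose one terminal as the root. For weighted set cover, join a root to one node per set by an arc of that set's cost. Join each set node to its elements by arcs of cost zero, and let the elements be the terminals. Theorem 2 then applies to both problems treated in [15].

**Corollary 1.** *For nonnegative rational weights, STP with $t$ terminals and set cover with $t$ elements and explicitly listed sets can be solved deterministically in time $\mathcal O^*(3.12^t)$ and polynomial space.*

## 6 Conclusion and Outlook

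Rooted SSTP and its directed and prize-collecting variants can be solved in polynomial space with a base close to that of the Dreyfus–Wagner algorithm. The same method lowers the best polynomial-space base for weighted Steiner tree and weighted set cover from almost 4 to $3.12$.

We did not reach base 3. The two exponents in (7), for finding the lists and for searching them, are nearly equal, so substantial progress seems to require a better method for at least one of these tasks. It remains open whether base $2+\delta$ is possible in polynomial space for arbitrary costs. Another question is whether a base well below 4 can be combined with polynomials of small degree.
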